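# Optimal Few-Shot Causal Discovery and the Price of Missing Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data are often plentiful, while each intervention yields only a few samples. Methods such as ENCO therefore fit conditional distributions to observations and use interventions only to choose among them. We determine how many interventional samples this choice requires. Consider a discrete causal model with known observational distribution, $m$ samples from an intervention on each of $t$ targets, and $u$ variables without interventions. If the targets' mechanisms are bounded away from zero, the minimax average total variation error for their interventional distributions is of order
$$\min\Big\{1,\sqrt{\tfrac{t+u\log(t+1)}{tm}}\Big\}.$$
No faithfulness, sparsity, functional form or minimum edge strength is assumed. When every variable is a target, $\Theta(1/\varepsilon^2)$ samples per intervention thus give error $\varepsilon$, however large or dense the graph. We also give an algorithm that needs only $2^ut^2$ approximately learned conditionals, allows deterministic variables, and for $u=0$ uses logarithmically many samples per intervention. For methods that use the conditionals as black boxes, the base 2 is optimal.

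## 1 Introduction

Large perturbation screens measure thousands of genes and intervene on many of them, one at a time (Replogle et al., 2022). Control cells are abundant, but each perturbation is seen in far fewer cells than there are genes. It is unclear what such data can reveal about a network that may be dense, nonlinear and full of cancelling paths.

ENCO (Lippe et al., 2022), following Bengio et al. (2020) and Ke et al. (2019), divides the work between the two kinds of data. Neural networks learn conditional distributions from observations, and interventional samples only decide which conditionals are causal. Empirically, a few hundred samples per intervention often suffice. The accompanying theorem, however, bounds neither samples nor running time. It assumes an intervention on every variable, as well as inequalities over exponentially many parent sets. Its authors leave guarantees for general intervention sets open.

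We study the limits of this division of work. There are $N!$ causal orders of $N$ variables, and each can define different mechanisms. We show that, statistically, the order nevertheless behaves like one real parameter per intervened variable.

Our contributions are as follows. First, we find the minimax rate for every set of single-variable interventions, with no logarithmic gap (Theorems 3.1 and 4.1). With interventions on all variables, the rate does not depend on $N$. Second, for bounded alphabets, we show that intervening on any constant fraction of the variables already gives a bound independent of $N$. Third, we reduce the learning of mechanisms to supervised learning on observational data, with no condition on the mechanisms (Theorem 3.2). Fourth, we show that the cost of this reduction, which doubles with each missing intervention, has the best possible exponential base (Theorem 4.2).

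## 2 Background and Related Work

### 2.1 Causal graphical models

Let $G$ be a directed acyclic graph on $V=\{1,\dots,N\}$. Variable $X_i$ takes $K_i\ge2$ values and has mechanism $p_i(x)=p_i(x_i\mid x_{\mathrm{pa}(i)})$. The observational distribution is $p=\prod_i p_i$. An intervention on $X_i$ makes it uniform and gives the distribution
$$P_i=K_i^{-1}\prod_{j\ne i}p_j .$$

For $C\subseteq V\setminus i$, write $r_{i,C}(x)=p(x_i\mid x_C)$, and let $H(i\mid C)$ be the corresponding conditional entropy. Logarithms are natural, and conditionals on null events are uniform. For an order $\sigma$ of $V$, let $\sigma_i$ be the set of predecessors of $i$. We fix a topological order $\pi$ of $G$, unknown to the learner, and put $h_i=H(i\mid\pi_i)$.

Besides total variation (TV), we use the Hellinger distance $d$, defined by $d^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. It satisfies $\mathrm{TV}\le d$.

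### 2.2 Causal structure learning with few interventional samples

**Methods with abundant observational data** are closest to our work. Acharya et al. (2023) study two variables, and Greenewald et al. (2019) study trees. Elahi et al. (2024) and Zhou et al. (2024) treat general graphs under faithfulness. Zhou et al. assume, as we do, that $p$ is known. They enumerate the orientations of the edges at each target. Their sample bound per target grows with the maximum degree, the number of targets, and the inverse of the smallest divergence between two orientations. With interventions on all variables, our bound involves none of these quantities.

**Methods based on marginal changes** test which variables respond to an intervention (Bello & Honorio, 2018; Chevalley et al., 2025; Mazaheri et al., 2026). They need no observational model, but they require a form of faithfulness, and recovering all edges can require multi-variable interventions. Acharya et al. (2018) learn interventional distributions when the graph is known.

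**Proof techniques.** Our candidate orders are inspired by the classical fact that an acyclic orientation is determined by its out-degrees (see Kahale & Schulman, 1996). Noisy sorting is another setting where the cost of a permutation has no logarithmic factor (Mao et al., 2018). The likelihood argument follows Barron & Cover (1991) and Zhang (2006). Building an order one variable at a time is standard (e.g., Gao et al., 2020), and our selection score is an instance of the variational objective of Nguyen et al. (2010). The lower bounds use additive secret sharing (Benaloh & Leichter, 1988) and a hidden direction in the style of Simon (1997).

## 3 Few-Shot Causal Discovery

### 3.1 Scope and assumptions

All variables are observed. A known set $T$ of $t\ge1$ variables are the *targets*, and $U=V\setminus T$ has size $u$. We receive $m$ samples from each $P_i$, $i\in T$, all independent.

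The model has **overlap** $\alpha>0$ if $p_i\ge\alpha$ for all $i\in T$. This implies $\alpha\le1/K_i\le1/2$ for targets and places no restriction on $U$. Section 3.3 assumes overlap and a known $p$. The latter corresponds to Assumption 4 of Lippe et al. (2022). Section 3.4 assumes neither.

Taking $C$ as the predecessors of $i$ predicts the interventional distribution
$$P_{i,C}(x)=K_i^{-1}\,p(x_C)\,p(x_{V\setminus(C\cup i)}\mid x_C,x_i).\tag{1}$$
On the support of $p$, this equals $p/(K_ir_{i,C})$. Under overlap, $P_i=P_{i,\pi_i}=p/(K_ip_i)$.

We measure the error of estimated distributions $\hat P_i$, and of an estimated mechanism $f$, by
$$\mathrm{err}=\frac1t\sum_{i\in T}\mathrm{TV}(P_i,\hat P_i),\qquad M_i(f)=\mathbb E_p\Big(\frac{f-p_i}{\max\{f,p_i\}}\Big)^2 .$$
Total variation is taken over the joint distribution of all $N$ variables. Under overlap, the two errors are related by
$$\alpha K_i\,\mathrm{TV}(P_i,P_{i,C})^2\le M_i(r_{i,C})\le4K_i\,d^2(P_i,P_{i,C}).\tag{2}$$
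The first inequality follows from $\mathrm{TV}=\mathbb E_{P_i}(1-p_i/r_{i,C})_+$, Jensen's inequality and $P_i\le p/(\alpha K_i)$. The second follows from $(a^{-1/2}-b^{-1/2})^2\ge\frac14(1-a/b)^2$ for $0<a\le b\le1$.

### 3.2 Overview

**Scoring the intervened variable.** ENCO scores a graph by the likelihood of the variables that were not intervened on. We use the term that it omits. A randomized value cannot be predicted from its non-descendants, so predicting it well is evidence that the conditioning set contains descendants. Indeed, by (1), maximum likelihood over a set $\mathcal N$ of orders under overlap is
$$\hat\sigma\in\arg\min_{\sigma\in\mathcal N}\ \sum_{i\in T}\sum_{k=1}^m\log r_{i,\sigma_i}(X^{(i,k)}),\tag{3}$$
where $X^{(i,k)}$ is the $k$-th sample from $P_i$.

**Candidate orders.** We generate $\mathcal N$ with a decision tree that does not use the interventional data. Each *monitored* variable $i$ has a resolution $\tau_i$. Targets are always monitored, with $\tau_i=\tau:=\alpha^3/m$. There are two ways to treat $U$.

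- *Version I.* Monitor each $j\in U$, with $\tau_j=t\tau/u$.
- *Version II.* Do not monitor $U$. Instead, branch at the root over all labelings $U\to\{0,\dots,t\}$.

Start with $S=V$. The *level* of a monitored $i\in S$ is $\lfloor H(i\mid S\setminus i)/\tau_i\rfloor$, which can only grow as $S$ shrinks. Call $i$ *pending* if it has not been questioned at its current level. While $S\neq\emptyset$, proceed as follows.

1. If some variable is pending, *question* the one with the smallest index: branch on whether to delete it from $S$ or keep it.
2. Otherwise, in Version II and if $S\cap U\neq\emptyset$, delete all members of $S\cap U$ with the largest remaining label, in index order.
3. Otherwise, discard the branch.

A branch that empties $S$ contributes the reverse of its deletion order to $\mathcal N$. Thus $\sigma_i$ is the set $S\setminus i$ at the moment when $i$ is deleted.

### 3.3 Sample complexity guarantees

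Let $K=\max_iK_i$ and
$$\Lambda=\min\Big\{1+\frac{um\log K}{t\alpha^3},\ t+1\Big\}.$$
Use Version I if the first term attains the minimum, and Version II otherwise.

**Theorem 3.1.** *For every causal model with overlap $\alpha$, the order (3) satisfies*
$$\mathbb E\,\frac1t\sum_{i\in T}d^2(P_i,P_{i,\hat\sigma_i})\le\frac1m\Big(26+16\log\frac1\alpha+\frac{4u}{t}\log\Lambda\Big).$$
*The square root of this bound is a bound on $\mathbb E\,\mathrm{err}$.*

The proof is in Appendix A. For $u=0$, the expected error is at most
$$\sqrt{\frac{26+16\log(1/\alpha)}{m}}$$
on any graph of any size. On average, a joint distribution of $N$ variables is then learned at the same rate as the bias of a coin.

Two facts drive the result. All orders have the same total conditional entropy, so small mistakes cannot amplify as variables are deleted. Moreover, the sets at which one target is questioned predict increasingly different distributions, so only boundedly many of them compete with the truth. Merely counting $\mathcal N$ would lose a factor $\log m$ in the squared error.

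The theorem also controls edge orientations. Suppose every set $C$ that omits a parent of a target $i$ has $M_i(r_{i,C})\ge s$. By (2), the expected fraction of targets placed before one of their parents is at most $4/(\alpha s)$ times the bound.

**Interventions on fewer variables.** If $K$ and $\alpha$ are fixed and a constant fraction of the variables are targets, the expected error is $O(\sqrt{\log(2m)/m})$. This holds wherever the targets lie in the graph.

### 3.4 An efficient algorithm from learned conditionals

Searching $\mathcal N$ can take exponential time. We now assume only a supervised learner for observational data. For a target $i$ and a set $C$, it returns a conditional distribution $f_{i,C}(x_i\mid x_C)$, defined for all $x_C$, and a validation loss $\hat{\mathcal L}_i(C)$. Both are independent of the interventional data and satisfy
$$\mathcal L_i(C):=-\mathbb E_p\log f_{i,C}\le H(i\mid C)+\eta,\qquad|\hat{\mathcal L}_i(C)-\mathcal L_i(C)|\le\eta.\tag{4}$$
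For $\delta\in(0,1)$, define
$$\hat R_i(C)=\frac{K_i}{m}\sum_{k=1}^mf_{i,C}(X^{(i,k)}),\qquad\theta=\Big(\max_{i\in T}K_i\Big)\sqrt{\frac{\log(2^{u+1}t^2/\delta)}{2m}}.$$
A value of $\hat R_i(C)$ near 1 means that the intervened value is predicted at chance level.

**Algorithm.**

1. For each $W\subseteq U$, make one *pass*, starting from $S=T\cup W$. While some target $i\in S$ has $\hat R_i(S\setminus i)\le1+\theta$, take the one with the smallest index, record $S\setminus i$ for it, and delete it from $S$.
2. For each target $i$, return the recorded set $\hat C_i$ that minimizes $\hat R_i+\hat{\mathcal L}_i$.

Let $\mathrm{nd}(i)$ be the non-descendants of $i$, excluding $i$, and put
$$\gamma=\min_{j\to i}I(X_i;X_j\mid X_{\mathrm{nd}(i)\setminus j}).$$
This is positive whenever $p>0$ and each mechanism depends on all its parents, even if faithfulness fails.

**Theorem 3.2.** *For every causal model, the algorithm requests at most $2^ut^2$ predictors and evaluates each on $m$ samples. With probability at least $1-\delta$, the following hold.*

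1. *Every target has a recorded set, and*
$$\frac1t\sum_{i\in T}M_i(f_{i,\hat C_i})\le4(u+2)(\theta+\eta).$$
2. *If $u=0$, the sets $\hat C_i$ are the predecessor sets of an order. If also $\theta,\eta<\gamma/6$, this order is topological for $G$, and*
$$\mathrm{pa}(i)=\{j\in\hat C_i:\hat{\mathcal L}_i(\hat C_i\setminus j)-\hat{\mathcal L}_i(\hat C_i)>\gamma/2\}.$$

The proof is in Appendix B. The first statement allows deterministic mechanisms and arbitrarily weak edges. Its dependence on the learning error $\eta$ does not grow with $t$. The second gives the exact graph from $O(K^2\gamma^{-2}\log(N/\delta))$ samples per intervention and $O(N^2)$ predictors, with no bound on the degree.

## 4 Lower Bounds

Both results below are proved in Appendix C.

### 4.1 Interventional samples

**Theorem 4.1.** *There is a universal $c>0$ with the following property. Let $t,m\ge1$, $u\ge0$ and $t+u\ge2$. For every estimator, even one that knows $p$, some model with binary targets and overlap $1/4$ has*
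$$\mathbb E\,\mathrm{err}\ge c\min\Big\{1,\sqrt{\frac{t+u\log(t+1)}{tm}}\Big\}.$$

Together with Theorem 3.1, this determines the minimax rate over finite alphabets for each fixed $\alpha\le1/4$. A target counts as one parameter, and any other variable counts as $\log(t+1)$ parameters. The construction uses large alphabets on $U$, which Version I shows to be necessary in general.

### 4.2 Computation

An *$\eta$-oracle* answers two kinds of query. It supplies a fresh sample from $p$, or it returns the conditional distribution of any chosen variable given any chosen $x_C$, with each probability correct within a factor $e^{\pm\eta}$. This models black-box access to trained networks.

**Theorem 4.2.** *For every $\beta\in(1,2)$ there is a prime $\kappa$ such that the following holds for all large $u$ and all $\eta\in(0,1]$. Consider models with one binary target $i$, overlap $1/4$, and $u$ other variables with $\kappa$ values each. An algorithm receives $m\ge1$ samples from $P_i$ and a test point $X\sim p$, and makes at most $Q$ adaptive queries. Suppose that, for every such model and every $\eta$-oracle, it estimates $p_i(X)$ within $1/(5\kappa)$ with probability at least $2/3$. Then*
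$$m(m+Q)\ge\eta^2\beta^u .$$

When $m$ and $1/\eta$ are subexponential in $u$, this forces $Q\ge(2-o(1))^u$. Theorem 3.2 and Markov's inequality solve the same task with $m$ and $1/\eta$ polynomial in $u$ and with $2^u\,\mathrm{poly}(u)$ evaluations. The bound is unconditional, and the algorithm need not output a graph. Hence no black-box method, ENCO included, has a polynomial guarantee for general intervention sets without further assumptions.

## 5 Conclusion

Given the observational distribution and overlap, a constant number of samples from an intervention on each variable suffices to learn a causal model to any fixed average accuracy. Logarithmically many samples allow a polynomial reduction to supervised learning, even without overlap. In the worst case, each missing intervention adds $\log(t+1)$ statistical parameters and doubles the black-box computation.

**Limitations.** We treat finite alphabets and perfect interventions on known targets, without latent confounders. The error bounds are averages over targets, and they do not count the observational data needed to learn conditionals. The optimal estimator is not efficient. For $u=0$, fixed overlap and exact conditionals, our bound for the efficient algorithm requires $O(\varepsilon^{-4}\log N)$ samples per intervention to reach $\mathrm{err}\le\varepsilon$. Whether $O(\varepsilon^{-2})$ is attainable in polynomial time remains open.

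## Appendix A: Proof of the sample complexity guarantee

The proof of Theorem 3.1 has three steps.

- **Step 1.** Some candidate order predicts the interventional distributions well.
- **Step 2.** Few candidates lie close to the truth.
- **Step 3.** These two facts bound the risk of maximum likelihood.

### A.1 A good candidate exists

For an order $\sigma$, define the nonnegative numbers
$$a_i=H(i\mid\sigma_i\cap\pi_i)-H(i\mid\sigma_i),\qquad b_i=H(i\mid\sigma_i\cap\pi_i)-h_i .$$

**Lemma A.1.** *Some $\sigma^*\in\mathcal N$ has $\sum_{i\in T}(a_i+b_i)\le3t\tau$.*

*Proof.* We specify a branch. When $i$ is questioned with $C=S\setminus i$, delete it exactly if
$$H(i\mid C\cap\pi_i)-H(i\mid C)\le\tau_i .$$
In Version II, give $j\in U$ the label $|T\cap\pi_j|$.

We claim that if the $\pi$-last element $i$ of $S$ is monitored, then it is pending. Otherwise it was questioned and kept at its current level, with some set $C\supseteq S\setminus i$. Since $S\setminus i\subseteq C\cap\pi_i$,
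$$H(i\mid C\cap\pi_i)-H(i\mid C)\le H(i\mid S\setminus i)-H(i\mid C)<\tau_i,$$
so it would have been deleted. This proves the claim. In Version I, the branch is therefore never discarded.

In Version II, whenever no variable is pending, the $\pi$-last element of $S$ lies in $U$, so the branch continues. By the choice of labels, the deleted block $B$ is a final segment of $S$ in the order $\pi$. For the resulting order $\sigma^*$, the chain rule gives
$$\sum_{j\in B}H(j\mid\sigma^*_j)=H(X_B\mid X_{S\setminus B})=\sum_{j\in B}H(j\mid S\cap\pi_j)\ge\sum_{j\in B}h_j .$$

The conditional entropies along $\sigma^*$ and along $\pi$ both sum to $H(X)$. In either version, it follows that
$$\sum_{i\text{ monitored}}(b_i-a_i)=\sum_{i\text{ monitored}}\big(H(i\mid\sigma_i^*)-h_i\big)\le0 .$$
The deletion rule gives $a_i\le\tau_i$. Hence $\sum_Ta_i\le t\tau$ and $\sum_Tb_i\le\sum_{\text{monitored}}\tau_i\le2t\tau$. ∎

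**Lemma A.2.** *For every order $\sigma$ and target $i$, $\mathrm{KL}(P_i\|P_{i,\sigma_i})\le\alpha^{-3}(a_i+b_i)$.*

*Proof.* Put $C=\sigma_i$ and $B=C\cap\pi_i$, and abbreviate $r_{i,B},r_{i,C}$ to $r_B,r_C$. Since $r_B$ is an average of values of $p_i$, we have $r_B\ge\alpha$. Probability vectors satisfy $\|v-w\|_2^2\le\frac12\|v-w\|_1^2\le\mathrm{KL}(v\|w)$, the last step being Pinsker's inequality. Summing over the values $y$ of $X_i$, we obtain
$$\mathbb E_p\sum_y\big(p(y\mid X_C)-p(y\mid X_B)\big)^2\le a_i,\qquad\mathbb E_p\sum_y\big(p(y\mid X_{\pi_i})-p(y\mid X_B)\big)^2\le b_i.\tag{5}$$
Let $z=r_C/r_B$. Using $\log x\le x-1$ twice,
$$\mathrm{KL}(P_i\|P_{i,C})=\mathbb E_{P_i}\log\frac{r_C}{p_i}\le\mathbb E_{P_i}\Big[\frac{r_B}{p_i}-1\Big]+\mathbb E_{P_i}[z-1].$$

Under $P_i$, the variable $X_i$ is uniform and independent of $X_{\pi_i}$, which has its observational law. Thus $\mathbb E_{P_i}[p_i/r_B]=1$. The first term therefore equals
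$$\mathbb E_{P_i}\frac{(p_i-r_B)^2}{p_ir_B}\le\alpha^{-2}b_i.$$

For the second term, write $P_i=P_{i,B}+pK_i^{-1}(1/p_i-1/r_B)$. Under $P_{i,B}$, the pair $(X_C,X_i)$ has law $z\,p(x_C)/K_i$. Both this and $p(x_C)/K_i$ sum to one, so
$$\mathbb E_{P_{i,B}}[z-1]=\sum_{x_C,x_i}\frac{p(x_C)}{K_i}(z-1)^2\le\alpha^{-2}a_i .$$
By (5) and Cauchy–Schwarz, the remaining part is at most
$$\alpha^{-3}\,\mathbb E_p\big[|p_i-r_B|\,|r_C-r_B|\big]\le\alpha^{-3}\sqrt{a_ib_i}.$$
Add the three bounds and use $\alpha\le1/2$ and $\sqrt{a_ib_i}\le(a_i+b_i)/2$. ∎

Since $\tau=\alpha^3/m$, the two lemmas give
$$m\sum_{i\in T}\mathrm{KL}(P_i\|P_{i,\sigma^*_i})\le3t.\tag{6}$$

### A.2 Few candidates lie close to the truth

**Lemma A.3.** *If $B\subseteq C\subseteq V\setminus i$, then $H(i\mid B)-H(i\mid C)\le4K_i\,d^2(P_{i,B},P_{i,C})$.*

*Proof.* All sums run over pairs $(x_C,x_i)$ with $p(x_C)r_B>0$. Put $z=r_C/r_B$. Bounding KL divergence by $\chi^2$ divergence gives
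$$\begin{aligned}H(i\mid B)-H(i\mid C)&\le\sum p(x_C)\,r_B(z-1)^2\\&=\sum p(x_C)(\sqrt{r_C}+\sqrt{r_B})^2(\sqrt z-1)^2\\&\le4\sum p(x_C)(\sqrt z-1)^2 .\end{aligned}$$
On these pairs, the marginals of $P_{i,C}$ and $P_{i,B}$ are $p(x_C)/K_i$ and $z\,p(x_C)/K_i$. Marginalization cannot increase $d$. ∎

For a target $i$, let $w_i(C)=\exp\big(-\frac m4d^2(P_i,P_{i,C})\big)$. Put $Z=129\alpha^{-4}$.

**Lemma A.4.** $\displaystyle\sum_{\sigma\in\mathcal N}\prod_{i\in T}w_i(\sigma_i)\le Z^t\Lambda^u.$

*Proof.* Fix any branch and a target $i$. The sets at which $i$ is questioned are nested and have distinct levels. Among them, let $C^\circ$ minimize $d(P_i,P_{i,C^\circ})$, and let $\ell^\circ$ be its level. For another such set $C$ of level $\ell$, Lemma A.3 and the triangle inequality give
$$(|\ell-\ell^\circ|-1)\tau\le\frac4\alpha d^2(P_{i,C},P_{i,C^\circ})\le\frac{16}\alpha d^2(P_i,P_{i,C}).$$
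The total weight $w_i$ of these sets is therefore at most
$$1+2\sum_{k\ge0}e^{-k\alpha^4/64}\le3+128\alpha^{-4}\le Z .$$

Set $Z_i=Z$ for targets. For $j\in U$ in Version I, set $w_j=1$ and $Z_j=\Lambda$, which bounds the number of levels of $j$. Along every branch, the questions to a monitored variable $i$ now have total weight at most $Z_i$.

Walk down the tree at random, fixing the labeling first in Version II. Suppose $i$ is questioned with set $C$, and its earlier questions have total weight $s$. Delete it with probability $w_i(C)/(Z_i-s)$, which is at most 1. Along a branch that produces $\sigma$, the probabilities of the answers concerning $i$ telescope to $w_i(\sigma_i)/Z_i$. Branch probabilities sum to one, so
$$\sum_\sigma\prod_{i\in T}w_i(\sigma_i)\le\prod_{i\text{ monitored}}Z_i .$$
This proves the lemma in Version I. In Version II, sum over the $(t+1)^u$ labelings. ∎

### A.3 The risk of maximum likelihood

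Let $L_\sigma$ be the likelihood of all the samples under $(P_{i,\sigma_i})_{i\in T}$, and put $\Delta_\sigma=\frac m4\sum_{i\in T}d^2(P_i,P_{i,\sigma_i})$. By independence,
$$\mathbb E\sqrt{L_\sigma/L_\pi}=\prod_{i\in T}\Big(1-\tfrac12d^2(P_i,P_{i,\sigma_i})\Big)^m\le e^{-2\Delta_\sigma}.$$
Since $L_{\hat\sigma}\ge L_{\sigma^*}$, Lemma A.4 gives
$$\mathbb E\Big[e^{\Delta_{\hat\sigma}}\sqrt{L_{\sigma^*}/L_\pi}\Big]\le\sum_{\sigma\in\mathcal N}e^{\Delta_\sigma}\,\mathbb E\sqrt{L_\sigma/L_\pi}\le\sum_{\sigma\in\mathcal N}e^{-\Delta_\sigma}\le Z^t\Lambda^u .$$
Jensen's inequality and (6) yield
$$\mathbb E\Delta_{\hat\sigma}\le\tfrac32t+t\log Z+u\log\Lambda.$$
Multiply by $4/(mt)$ and use $6+4\log129<26$. This proves Theorem 3.1. ∎

## Appendix B: Proof of the algorithmic guarantee

We condition on the predictors and validation losses throughout. Let $R_i(C)=K_i\,\mathbb E_{P_i}f_{i,C}$.

**Step 1: The samples can be reused.** Fix $W$ and a target $i$. Consider a modified pass in which $i$ is never eligible for deletion. It does not use the samples from $P_i$, and it visits at most $t$ sets $S$. The actual pass agrees with it until $i$ is deleted. Hence every set at which the algorithm evaluates $\hat R_i$ belongs to a list of at most $2^ut$ sets that is independent of those samples.

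Hoeffding's inequality and a union bound over these lists show that, with probability at least $1-\delta$, every evaluation satisfies $|\hat R_i(C)-R_i(C)|\le\theta$. Assume this event from now on.

**Step 2: The score controls the error.** If $C\subseteq\pi_i$, then $X_i$ is uniform and independent of $X_C$ under $P_i$, so $R_i(C)=1$. For every $C$, dropping the points outside the support of $p$ gives
$$R_i(C)=\sum_xf_{i,C}(x)\prod_{j\ne i}p_j(x)\ge\mathbb E_p[f_{i,C}/p_i].$$
Put $z=f_{i,C}/p_i$. Taylor's theorem gives $z-1-\log z\ge(z-1)^2/(2\max\{1,z\}^2)$. Therefore
$$\Phi_i(C):=R_i(C)-1+\mathcal L_i(C)-h_i\ \ge\ \mathbb E_p[z-1-\log z]\ \ge\ \tfrac12M_i(f_{i,C})\ \ge\ 0.\tag{7}$$
A recorded set has $R_i(C)\le1+2\theta$. By (4), it satisfies
$$\Phi_i(C)\le2\theta+\eta+H(i\mid C)-h_i.\tag{8}$$

**Step 3: Errors add up without amplification.** Split $T$ into at most $u+1$ maximal blocks of consecutive positions in $\pi$. Fix a block $B$, let $A$ be the prefix of $\pi$ that ends with $B$, and consider the pass with $W=A\cap U$.

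This pass deletes all of $B$. Indeed, while a member of $B$ remains, the $\pi$-last element $i$ of $S$ is a target. It has $R_i(S\setminus i)=1$, so the pass cannot stop.

Let $D\supseteq B$ be the deleted elements of $A$, with recorded sets $C_i$. Since $A\subseteq T\cup W$, the chain rule gives
$$\sum_{i\in D}H(i\mid C_i)\le\sum_{i\in D}H(i\mid C_i\cap A)=H(X_D\mid X_{A\setminus D})\le\sum_{i\in D}h_i .$$
For the last inequality, expand in the order $\pi$ and use $\pi_i\subseteq A$. By (7) and (8),
$$\sum_{i\in B}\Phi_i(C_i)\le\sum_{i\in D}\Phi_i(C_i)\le t(2\theta+\eta).$$
The selected set $\hat C_i$ exceeds the smallest recorded value of $\Phi_i$ by at most $2\theta+2\eta$. Summing over blocks gives
$$\frac1t\sum_{i\in T}\Phi_i(\hat C_i)\le2(u+2)(\theta+\eta).$$
With (7), this proves statement 1.

**Step 4: Exact recovery.** If $u=0$, there is one pass and it deletes every variable, so it defines an order. Suppose $S$ is closed under taking parents, as it is initially, and $i$ is deleted next. By (7), (8) and the chain rule,
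$$2\theta+\eta\ge h_i-H(i\mid S\setminus i)=\sum_{j\in S\setminus i}\Big(H\big(j\mid(\pi_j\cap S)\setminus i\big)-h_j\Big).$$
Every term is nonnegative, and a child of $i$ contributes at least $\gamma>2\theta+\eta$. Thus $i$ has no child in $S$. By induction, the order is topological.

For $j\in\hat C_i$, the difference $H(i\mid\hat C_i\setminus j)-H(i\mid\hat C_i)$ is now at least $\gamma$ if $j$ is a parent, and zero otherwise. By (4), the validation losses estimate it within $3\eta<\gamma/2$. This proves Theorem 3.2. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

**Step 1: The cost of a target.** Form $\max\{1,\lfloor t/2\rfloor\}\ge t/3$ disjoint pairs $(i,j)$ with $i\in T$. Each pair consists of two uniform signs with correlation $\rho=1/(2\sqrt m)$. The pairs and all remaining variables, also uniform signs, are independent. Orient each pair by a fair coin. This does not affect $p$.

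Reversing one pair changes $P_i$ by $\rho/2$ in total variation. The KL divergence between the two laws of the data is at most $m\rho\operatorname{artanh}\rho\le1/3$, so their total variation is below $1/2$. Le Cam's two-point bound gives $\mathbb E\,\mathrm{TV}(P_i,\hat P_i)\ge\rho/8$. Hence
$$\mathbb E\,\mathrm{err}\ge\frac1{48\sqrt m}.\tag{9}$$
This proves the theorem for $u<60$, so assume $u\ge60$.

**Step 2: A hidden chain of sets.** Put $n=\min\{t,\lfloor u/2\rfloor\}$ and $b=\lfloor u/(2n)\rfloor$, so that $u/4\le nb\le u/2$. Split $T$ into groups $T_1,\dots,T_n$, each of size at least $t/(2n)$.

Define $p$ as follows. The targets are independent uniform signs. For each $i\in T_k$ and each $A\subseteq U$ of size $kb$, let $Z_{i,A}=X_i\xi_{i,A}$, where the $\xi_{i,A}$ are independent signs with mean $\rho\le1/2$. Independently for each $(i,A)$, draw uniform signs indexed by $A$, conditioned to have product $Z_{i,A}$. Give each $j\in A$ its sign. The variable $X_j$, for $j\in U$, is the tuple of all signs it receives.

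Choose a uniformly random chain $A_1\subset\dots\subset A_n\subseteq U$ with $|A_k|=kb$. Factorize $p$ along the order
$$A_1,\ T_1,\ A_2\setminus A_1,\ T_2,\ \dots,\ T_n,\ U\setminus A_n.$$
The predecessors of $i\in T_k$ determine $Z_{i,A_k}$. For every other $A$ of the same size, they hold only a proper subset of the signs, which carries no information. Thus
$$p_i=\tfrac12(1+\rho X_iZ_{i,A_k})\ge\tfrac14,\qquad P_i=\frac p{1+\rho\xi_{i,A_k}} .$$
The intervention makes $\xi_{i,A_k}$ unbiased and leaves the laws of the other $\xi$'s unchanged. Consequently,
$$\mathrm{KL}(P_i\|p)=-\tfrac12\log(1-\rho^2)\le\rho^2,$$
and different choices of $A_k$ give distributions at least $\rho/2$ apart in total variation.

**Step 3: The chain cannot be found.** Given an estimator, let $\hat A_k$ be the set whose distributions have the smallest summed TV distance to $(\hat P_i)_{i\in T_k}$. If $\hat A_k\ne A_k$, the triangle inequality shows that the average error on $T_k$ is at least $\rho/4$. Let $E$ be the event that at least $n/2$ of these sets are correct. Outside $E$, we have $\mathrm{err}\ge\rho/16$.

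Let $\mathbb Q$ be the joint law of the chain and the data. Let $\mathbb Q_0$ instead draw all data from $p$, independently of the chain. Then $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le tm\rho^2$.

Given the earlier sets, $A_k$ is uniform over $\binom{u-(k-1)b}{b}\ge(n+1)^b$ choices. Also $(n+1)^b\ge1+nb\ge16$. Therefore
$$\mathbb Q_0(E)\le2^n(n+1)^{-nb/2}\le e^{-J},\qquad J:=\tfrac{nb}4\log(n+1)\ge\tfrac{15}4\log2 .$$
Data processing gives $\mathbb Q(E)\le(tm\rho^2+\log2)/J$. Choose $\rho^2=\min\{1/4,\ J/(4tm)\}$. Then $\mathbb Q(E)<2/3$, and so
$$\mathbb E\,\mathrm{err}\ge\rho/48.\tag{10}$$

Finally, either $n=t$ or $n+1>u/2$. In both cases $u\log\frac{t+1}{n+1}\le2t$. Hence $t+u\log(t+1)\le3t+16J$, and the larger of (9) and (10) proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Choose a prime $\kappa$ with $2\sqrt{1-1/\kappa}>\beta$, and let $\mathbb F$ be the field of order $\kappa$. Write $X_0\in\{\pm1\}$ for the target and $Y\in\mathbb F^U$ for the other variables.

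**Step 1: Many possible directions.** Put $k=\lfloor u/2\rfloor+1$. Draw $u$ independent uniform linear forms on $\mathbb F^k$, and let $\Gamma\subseteq\mathbb F^U$ be their joint image. Call a set $A\subseteq U$ of size $k-1$ *good* if its forms are independent and no other form lies in their span. Independence has probability $\prod_{l=2}^k(1-\kappa^{-l})\ge1/2$. We can therefore fix the forms so that the family $\mathcal A$ of good sets satisfies
$$|\mathcal A|\ge\frac12\binom u{\lfloor u/2\rfloor}(1-1/\kappa)^{\lceil u/2\rceil}.\tag{11}$$
For $A\in\mathcal A$, the elements of $\Gamma$ that vanish on $A$ form a one-dimensional subspace $\mathbb Fw_A$. The zero set of $w_A$ is exactly $A$. Distinct good sets thus give distinct subspaces, and $|\mathcal A|\le|\Gamma|$. We call the cosets of $\mathbb Fw_A$ in $\Gamma$ the *$A$-lines*.

**Step 2: The model.** Draw a uniform function $g:\Gamma\to\{\pm\frac12\}$ and an independent uniform $A\in\mathcal A$. Set
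$$p(x_0,y)=\frac{1+x_0g(y)}{2|\Gamma|},\qquad y\in\Gamma,$$
and factorize $p$ along the order $Y_A,\ X_0,\ Y_{U\setminus A}$. Let $\bar g(y_C)$ be the average of $g$ over the elements of $\Gamma$ that extend $y_C$. The target's mechanism is
$$p_0=\tfrac12\big(1+x_0\bar g(y_A)\big)\ge\tfrac14.$$
An interventional sample is generated by choosing a uniform $A$-line and a uniform sign $x_0$, and then a point $y$ on that line with probability proportional to $1+x_0g(y)$.

**Step 3: The oracle.** Let $F=\lceil9u\log(\kappa+1)/\eta^2\rceil$. Define $\tilde g(y_C)=\bar g(y_C)$ if $y_C$ has at most $F$ extensions, and $\tilde g(y_C)=0$ otherwise. There are at most $(\kappa+1)^u$ partial assignments. By Hoeffding's inequality, $|\tilde g-\bar g|\le\eta/3$ on all of them, except with probability at most $2(\kappa+1)^{-u}$.

Null events, and conditionals that do not involve $X_0$, do not depend on $g$. Every other conditional is obtained by normalizing at most $\kappa$ numbers of the form $p(y_C)(1+x_0\bar g(y_C))$. The oracle uses $\tilde g$ in place of $\bar g$. Outside the exceptional event, this changes each probability by a factor of at most $(1+\eta/3)/(1-\eta/3)\le e^\eta$.

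An observational sample can be generated by reading one value of $g$. The algorithm and its oracle together thus read at most $Q'=\kappa FQ$ values of $g$.

**Step 4: These values reveal too little.** Let $y^0$ be the $Y$-part of the test point, and let $y^1,\dots,y^m$ be those of the interventional samples. Given $A$, their lines are independent, uniform and independent of $g$. By symmetry within a line, $y^l$ is uniform on it and independent of the pair $(x_0^l,g(y^l))$. The law of this pair does not depend on $A$.

On the event that the $m+1$ lines are distinct, the model and data can therefore be generated in two stages.

1. Draw independent uniform points $y^0,\dots,y^m\in\Gamma$ and their pairs $(x_0^l,g(y^l))$. Give $g$ independent uniform values elsewhere.
2. Draw $A$. For each $l$, redraw $g$ on the rest of the $A$-line through $y^l$, from its conditional law given that pair.

Run the algorithm after the first stage, so that its run is independent of $A$. Call the outcome *bad* if two of the lines coincide or if the run reads a value that is later redrawn. Two given points $y^l$ are equal with probability $1/|\Gamma|\le1/|\mathcal A|$. Any nonzero difference of two points lies in $\mathbb Fw_A$ for at most one $A$. Hence
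$$\Pr(\text{bad})\le\frac{(m+1)(m+1+Q')}{|\mathcal A|}.$$

If the outcome is not bad, the algorithm gives the same answer on the final function $g$. The test point depends on $g$ only through $g(y^0)$, so the redrawn values on its line are uniform and independent of that answer. Flipping one of them changes $p_0(x_0^0,y^0)$ by $1/(2\kappa)>2/(5\kappa)$. The answer is therefore accurate with conditional probability at most $1/2$.

The oracle is valid with probability $1-o(1)$. Success probability $2/3$ thus requires, for large $u$,
$$(m+1)(m+1+\kappa FQ)\ge|\mathcal A|/7.$$
This gives $m(m+Q)\ge c_\kappa\eta^2|\mathcal A|/u$ for a constant $c_\kappa>0$. By (11) and the choice of $\kappa$, the right side is at least $\eta^2\beta^u$ for all large $u$. ∎
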